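# The Optimal Approximation Ratio of Lipschitz Continuous Matching Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a maximum matching can be approximated by an algorithm whose output moves by at most a constant times the change in its input. The best ratios known were $1/2$ for unweighted graphs and $1/8-\epsilon$ for weighted graphs, and no ratio below $1$ had been excluded. We show that the threshold is $1/2$ in both cases. Every algorithm with a ratio above $1/2$ has unbounded sensitivity to the deletion of one edge, even on bipartite graphs and with unlimited running time. Conversely, for every $\epsilon>0$ we give a polynomial-time $(1/2-\epsilon)$-approximation for general weighted graphs whose Lipschitz constant depends only on $\epsilon$. Lipschitz continuity is an analogue of distributional stability, a notion from the theory of sample selection bias.

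## 1 Introduction

Matchings are often recomputed on data that changes slightly from one run to the next. Reassignments are costly, so one would like a small change in the graph to produce a small change in the matching. Exact algorithms cannot guarantee this: deleting one edge of an even cycle can force every matched edge to change. The question is how much accuracy must be given up for a guarantee that does not depend on the size of the graph.

Two such guarantees have been studied. The *sensitivity* of an algorithm is the expected number of output edges that change when one input edge is deleted (Varma and Yoshida, 2021; Yoshida and Zhou, 2021). Randomized greedy matching has ratio $1/2$ and constant sensitivity (Censor-Hillel et al., 2016). Yoshida and Zhou claimed constant sensitivity for every ratio $1-\epsilon$, and proved a lower bound of $\Omega(1/\epsilon)$. Yoshida and Zhang (2025) found a flaw in the proof of the upper bound. They obtained sensitivity $\Delta^{O(1/\epsilon)}$ for maximum degree $\Delta$, and $\sqrt n\,(\epsilon^{-1}\log n)^{O(1/\epsilon)}$ for $n$ vertices. For weighted graphs, Kumabe and Yoshida (2023) introduced *Lipschitz continuity* and achieved ratio $1/8-\epsilon$ with Lipschitz constant $O(1/\epsilon)$. As far as we know, this left the best ratio anywhere in $[1/2,1]$ for constant sensitivity, and anywhere in $[1/8,1]$ for a constant Lipschitz bound.

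We show that both thresholds equal $1/2$. In particular, the greedy ratio is optimal among algorithms of constant sensitivity, and the claim of Yoshida and Zhou cannot be repaired.

Our question is suggested by the analogy between Lipschitz continuity and the *distributional stability* of Cortes, Mohri, Riley and Rostamizadeh (2008). They view the removal of a sample point as one instance of a change in the sample weights, and bound the response of an algorithm to all such changes. Our lower bound involves a similar relation in the opposite direction. An algorithm that is stable under point changes is distributionally stable in the probabilities with which points are selected, so we can differentiate it in those probabilities. We then let the selection probability be a sigmoid of a random projection, which resembles the selection in the experiments of Cortes et al. The resulting graph has a large matching between selected and unselected points, and a stable algorithm finds almost none of it.

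Hiding a matching in a dense graph and attaching pendant edges to the other vertices is familiar from streaming lower bounds (Goel et al., 2012). To reach $1/2$ we arrange many hidden matchings according to a *blueprint*, the object with which Assadi, Jiang and Xiang (2026) proved that greedy is optimal for single-pass semi-streaming. Their theorem does not apply here, since our algorithms see the whole graph and have unlimited memory. We replace the memory bound by distributional stability, and the order of arrival by a hierarchy of densities.

Section 2 defines the problem. Section 3 proves the main lemma on distributionally stable maps. Section 4 derives the lower bound, and Section 5 gives the algorithm for weighted graphs.

## 2 Stability of Matching Algorithms

### 2.1 Problem

Let $G=(V,E)$ be a graph with weights $w\in\mathbb R_{\ge0}^E$, and let $\mathrm{opt}(G)$ be the largest weight of a matching. In an unweighted graph all weights are $1$. A randomized algorithm $A$ has *ratio* $\alpha$ if on every input it returns a matching of expected weight at least $\alpha\,\mathrm{opt}(G)$.

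**Definition 1 (Sensitivity).** An algorithm $A$ for unweighted graphs has sensitivity at most $\beta$ if, for every graph $G$ and edge $e$, the outputs $A(G)$ and $A(G-e)$ can be coupled so that $\mathbb E\,|A(G)\triangle A(G-e)|\le\beta$.

The lower bound uses only one consequence of this definition. If $G$ and $G'$ have the same vertices and differ in $m$ edges, then, by passing through $G\cap G'$,

$$\sum_e\bigl|\Pr[e\in A(G)]-\Pr[e\in A(G')]\bigr|\le\beta m. \tag{1}$$

### 2.2 Weighted Graphs

For a matching $M$, let $w_M$ be the vector that equals $w$ on $M$ and $0$ elsewhere.

**Definition 2 (Kumabe and Yoshida, 2023).** An algorithm is $\beta$-Lipschitz if, for every graph and all weight vectors $w,w'$, its outputs $M,M'$ can be coupled so that

$$\mathbb E\,\|w_M-w'_{M'}\|_1\le\beta\,\|w-w'\|_1 .$$

It is $\beta$-Lipschitz *under shared randomness* if this holds when the two runs use the same random choices.

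This is the analogue of distributional $\beta$-stability for the $l_1$ distance, with edges in place of sample points. It implies the point-based notion. Indeed, running a $\beta$-Lipschitz algorithm on the complete graph with weights in $\{0,1\}$, and discarding output edges of weight $0$, gives sensitivity at most $\beta$ with the same ratio.

## 3 Distributional Stability under Biased Selection

A *labeling* of a finite set $Z$ is a map $\sigma:Z\to\{-1,1\}$, where the label $1$ means that a point is selected. The following observation turns point stability into distributional stability.

**Proposition 1.** *Let $F$ map labelings of $Z$ to real vectors, and suppose that changing one label changes $F$ by at most $b$ in $l_1$ norm. For $p\in[0,1]^Z$ let $\bar F(p)=\mathbb E\,F(\tau)$, where the labels $\tau(z)$ are independent and $\Pr[\tau(z)=1]=p_z$. Then $\bar F$ is multilinear and $\|\partial_z\bar F(p)\|_1\le b$ for all $z$ and $p$.*

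*Proof.* Conditioning on $\tau(z)$ shows that $\bar F$ is affine in $p_z$. Its slope is an average of differences of $F$ between labelings that differ only at $z$. ∎

Now take $Z=\{-1,1\}^D$ and $\kappa>0$. Write $a\sim b$ if the Hamming distance between $a$ and $b$ is at most $\kappa D/2$. For a standard Gaussian vector $\theta\in\mathbb R^D$, define

$$g_z=\langle\theta,z\rangle/\sqrt D,\qquad \sigma_\theta(z)=\operatorname{sgn} g_z .$$

The covariance kernel of $g$ is $\langle z,z'\rangle/D$. Hence

$$|\mathrm{Cov}(g_b-g_a,\,g_z)|\le\kappa\qquad\text{for all } a\sim b\text{ and all } z. \tag{2}$$

When $\kappa$ is a large multiple of $D^{-1/2}$, concentration of measure allows almost all selected points to be matched to nearby unselected ones. The same geometry appears in the work of Arora et al. (2009). The next lemma shows that a stable map cannot find such a matching.

**Lemma 1.** *For each labeling $\sigma$, let $f(\sigma)$ be a non-negative $Z\times Z$ matrix, supported on the pairs $a\sim b$, whose row and column sums are at most $1/|Z|$. Suppose that changing one label changes $f$ by at most $B/|Z|$ in entrywise $l_1$ norm, where $B\ge2$. Then*

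$$\mathbb E\sum_{a,b:\ \sigma_\theta(a)\ne\sigma_\theta(b)}f_{ab}(\sigma_\theta)\le5B\kappa^{1/3}.$$

*Proof.* Let $F_{ab}(\sigma)=f_{ab}(\sigma)\,(\sigma(b)-\sigma(a))/2$. We must bound $\mathbb E\|F(\sigma_\theta)\|_1$. Changing one label changes the factor $(\sigma(b)-\sigma(a))/2$ by at most $1$, and only in one row and one column. It therefore changes $F$ by at most $(B+2)/|Z|\le2B/|Z|$.

Let $\eta=\kappa^{1/3}$. Fix a continuously differentiable $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\eta]$, equals $1$ on $[\eta,\infty)$, and satisfies $|\phi'|\le1/\eta$. Given $\theta$, draw $\tau$ as in Proposition 1 with $p_z=\phi(g_z)$. Gaussian integration by parts gives

$$\mathbb E\bigl[\bar F_{ab}(p)(g_b-g_a)\bigr]=\sum_z\mathrm{Cov}(g_b-g_a,g_z)\;\mathbb E\bigl[\phi'(g_z)\,\partial_z\bar F_{ab}(p)\bigr].$$

Summing over $a\sim b$ and using (2) and Proposition 1, we obtain

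$$\mathbb E\sum_{a,b}F_{ab}(\tau)(g_b-g_a)\le\frac{2B\kappa}{\eta}. \tag{3}$$

Next we bound the left-hand side from below. Let $S=\{z:|g_z|<\eta\}$, so that $\mathbb E|S|\le\eta|Z|$. We always have $\tau(z)g_z\ge-\eta$, and $\tau(z)g_z\ge\eta$ for $z\notin S$. Moreover,

$$F_{ab}(\tau)(g_b-g_a)=|F_{ab}(\tau)|\,\bigl(\tau(a)g_a+\tau(b)g_b\bigr).$$

The entries with $a\in S$ or $b\in S$ have total absolute value at most $2|S|/|Z|$. The left-hand side of (3) is thus at least $2\eta\,\mathbb E\|F(\tau)\|_1-8\eta^2$, which gives

$$\mathbb E\|F(\tau)\|_1\le4\eta+B\kappa/\eta^2\le3B\eta .$$

Finally, $\tau$ and $\sigma_\theta$ agree outside $S$, so $\mathbb E\|F(\sigma_\theta)-F(\tau)\|_1\le2B\eta$. ∎

## 4 Lower Bound for Ratios above One Half

We first describe a finite pattern of vertex types. We then realize it by a graph in which, by Lemma 1, a stable algorithm misses almost all the useful edges.

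### 4.1 A Pattern of Types

Fix an integer $h\ge44$ and let $k=h^4$. A *type* is a pair $(s,t)$ with $s\in\{0,\dots,k-1\}$ and $t\in\{-1,1\}^k$. We use a left copy and a right copy of the set of types. A left type $(s,t)$ and a right type $(s',t')$ define the walks

$$X_j=2h+\sum_{l=s+1}^jt_l\quad(s\le j\le k),\qquad Y_j=h+\sum_{l=s'+1}^jt'_l\quad(s'\le j\le k).$$

A walk is *alive* at time $j$ if it has started by then and has stayed in the open interval $(0,3h)$ up to and including that time. A left type *wins* if its walk leaves the interval and first does so at $3h$. A right type wins if its walk leaves the interval and first does so at $0$. All other types *lose*.

A left type and a right type are *$j$-compatible*, for $0\le j<k$, if both walks are alive at time $j$ and $X_j\le Y_j$. This depends only on $s$, $s'$ and the first $j$ coordinates of $t$ and $t'$.

**Lemma 2.**

*(a) If two $j$-compatible types both win, then $t_l\ne t'_l$ for some $l>j$.*

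*(b) On each side at most $\frac23k2^k$ types win. There is a matching of size at least $(\frac23-\frac8h)k2^k$ between winning left types and winning right types in which every pair is $j$-compatible for some $j$.*

In substance this is the existence of the optimal blueprints of Assadi et al. (2026), and we claim no credit for it or for the use of random walks. The Appendix proves it in the form stated here.

### 4.2 Construction of the Graph

Fix $\beta\ge1$ and let $\rho=\sqrt{2k\ln(h2^k)}$. We define cubes $Z_l=\{-1,1\}^{D_l}$ in the order $l=k,k-1,\dots,1$ by

$$x_l=4^k\beta\prod_{i>l}|Z_i|,\qquad D_l=\lceil4\rho^2x_l^6\rceil .$$

In $Z_l$, write $a\sim b$ if the Hamming distance is at most $\rho\sqrt{D_l}$. This is the relation of Section 3 with

$$\kappa_l=2\rho/\sqrt{D_l}\le x_l^{-3}. \tag{4}$$

Let $Z=Z_1\times\dots\times Z_k$ and $N=k|Z|$. The graph has $N$ left vertices and $N$ right vertices, each side being a copy of $\{0,\dots,k-1\}\times Z$. Each of these vertices also has its own *partner* vertex, for a total of $4N$ vertices.

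Let $\sigma=(\sigma_1,\dots,\sigma_k)$ be arbitrary labelings of the cubes. The vertex $(s,z)$ is given the type $(s,t)$ with $t_l=\sigma_l(z_l)$. The bipartite graph $G_\sigma$ has two kinds of edges.

1. Every vertex of losing type is joined to its partner.
2. A left vertex $(s,z)$ is joined to a right vertex $(s',z')$ if, for some $j$, their types are $j$-compatible and

$$z'_l\in\{z_l,-z_l\}\ \text{ for all } l\le j,\qquad z'_l\sim z_l\ \text{ for all } l>j. \tag{5}$$

Condition (5) creates the hierarchy of densities. The edges that depend on $\sigma_l$ form a graph whose degree is bounded independently of $D_l$.

We take $\sigma_l=\sigma_{\theta_l}$ for independent Gaussian vectors $\theta_1,\dots,\theta_k$. Almost surely $\sigma_l(-a)=-\sigma_l(a)$ for all $l$ and $a$, so every type has exactly $|Z|/2^k$ vertices. By Lemma 2(b), the number $n_0$ of losing vertices satisfies

$$\tfrac23N\le n_0\le\bigl(\tfrac23+\tfrac{16}h\bigr)N. \tag{6}$$

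**Proposition 2.** *Almost surely, $\mathrm{opt}(G_\sigma)\ge(\frac43-\frac9h)N$.*

*Proof.* Consider a pair $(s,t),(s',t')$ of the matching in Lemma 2(b), and choose $j$ for which it is $j$-compatible. The map $z'_l=t_lt'_lz_l$ is a bijection from the prefixes $(z_1,\dots,z_j)$ labeled $(t_1,\dots,t_j)$ to those labeled $(t'_1,\dots,t'_j)$. Fix one such pair of prefixes.

Let $P,Q\subseteq Z_{j+1}\times\dots\times Z_k$ be the sets of suffixes labeled according to $t$ and $t'$. Both have density $2^{j-k}\ge 2^{-k}$. Take a maximal matching between $P$ and $Q$ among the pairs that satisfy $\sim$ in every coordinate. By (5), these pairs are edges of $G_\sigma$. The unmatched sets $P'$ and $Q'$ have the same density $\xi$. We claim that $\xi\le1/(h2^k)$.

Suppose that $\xi>0$. Consider the metric $\sum_{l>j}\mathrm{Ham}(z_l,z'_l)/\sqrt{D_l}$, and let $d$ be the distance from a uniformly random suffix to $P'$. Then $d=0$ on $P'$, and $d>\rho$ on $Q'$ by maximality. The squares of the bounded differences of $d$ sum to at most $k$. By McDiarmid's (1989) inequality, each of the events $d\ge\mathbb Ed+y$ and $d\le\mathbb Ed-y$ has probability at most $e^{-2y^2/k}$ for $y\ge 0$. Hence both $\mathbb Ed$ and $\rho-\mathbb Ed$ are at most $\sqrt{k\ln(1/\xi)/2}$. Adding the two bounds proves the claim.

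Thus, for each pair of types, all but a fraction $1/h$ of their vertices are matched. This gives at least $(1-\frac1h)(\frac23-\frac8h)N\ge(\frac23-\frac9h)N$ disjoint edges between winning vertices. Adding the $n_0$ partner edges and using (6) completes the proof. ∎

**Proposition 3.** *If $A$ has sensitivity at most $\beta$, then $\mathbb E|A(G_\sigma)|\le(\frac23+\frac{17}h)N$, where the expectation is over $\sigma$ and the random choices of $A$.*

*Proof.* Call an edge between $(s,z)$ and $(s',z')$ *$l$-crossing* if $z_l\sim z'_l$ and $\sigma_l(z_l)\ne\sigma_l(z'_l)$. At most $n_0$ output edges contain a losing vertex. By Lemma 2(a) and (5), every other output edge is $l$-crossing for some $l$. By (6), it suffices to show that for each $l$ the expected number of $l$-crossing output edges is at most $N/(hk)$.

Fix $l$ and condition on all labelings other than $\sigma_l$. For an arbitrary labeling $\sigma_l$ and for $a\sim b$ in $Z_l$, let $Nf_{ab}(\sigma_l)$ be the expected number of output edges joining a left vertex with $z_l=a$ to a right vertex with $z'_l=b$. Since the output is a matching, the row and column sums of $f$ are at most $1/|Z_l|$.

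Changing one label $\sigma_l(a)$ changes the types of $2N/|Z_l|$ vertices. It does not affect $j$-compatibility for $j<l$. An edge that appears or disappears therefore contains one of these vertices, and it is either a partner edge or satisfies (5) for some $j\ge l$. In the second case the first $l$ coordinates of its endpoints agree up to sign. So each vertex lies in at most

$$R_l=1+k2^k\prod_{i>l}|Z_i|$$

such edges. By (1), Lemma 1 applies with $B=2\beta R_l$. By (4), the expected number of $l$-crossing output edges is at most

$$\frac{10\beta R_l}{x_l}\,N\le\frac{20k}{2^k}\,N\le\frac N{hk}.\qquad∎$$

The two propositions give the lower bound. Define $\mathrm{tow}(0,x)=x$ and $\mathrm{tow}(i+1,x)=2^{\mathrm{tow}(i,x)}$.

**Theorem 1.** *Let $0<\delta\le1/2$, $\beta\ge1$ and $k=\lceil22/\delta\rceil^4$. If $n\ge\mathrm{tow}(2k,4^k\beta)$, then no algorithm has both ratio $1/2+\delta$ and sensitivity at most $\beta$ on bipartite graphs with $n$ vertices.*

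*Proof.* Take $h=\lceil22/\delta\rceil$. Since $D_l\le x_l^7$, we have $x_{l-1}=x_l2^{D_l}\le2^{2^{x_l}}$ for $1\le l\le k$, where $x_0=4^k\beta|Z|$. Hence $4N\le x_0\le\mathrm{tow}(2k,4^k\beta)$, and we can pad $G_\sigma$ with isolated vertices to reach $n$ vertices. By Propositions 2 and 3, for every algorithm of sensitivity at most $\beta$ there is a graph $G_\sigma$ on which its ratio is at most

$$\frac{2/3+17/h}{4/3-9/h}=\frac12+\frac{21.5/h}{4/3-9/h}<\frac12+\delta.\qquad∎$$

For fixed $\beta$, the ratio on $n$ vertices is therefore at most $1/2+O((\log^*n)^{-1/4})$. By Section 2.2, the same holds for $\beta$-Lipschitz algorithms.

## 5 A Lipschitz Algorithm with Ratio $1/2-\epsilon$

Say that a randomized map $\Phi$ between finite sets has *expansion* $c$ if $\mathbb E|\Phi(X)\triangle\Phi(X')|\le c\,|X\triangle X'|$ when both runs use the same random choices. Expansions multiply when maps with independent randomness are composed. A weighted graph is regarded as the set of its pairs $(e,w_e)$.

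We use two published results.

**Greedy independent sets (Censor-Hillel et al., 2016).** Fix a finite conflict graph and a uniformly random order of its nodes. For a set $X$ of nodes, let $I(X)$ be the greedy maximal independent set of the subgraph induced by $X$. Adding one node to $X$ changes the membership in $I(X)$ of at most one other node in expectation. Hence $I$ has expansion $2$.

**Integral duals (Cunningham and Marsh, 1978).** Let $H$ have non-negative integer weights. There are non-negative integers $y_u$ for the vertices, and $z_B$ for the odd vertex sets of size at least $3$, such that

$$y_u+y_v+\sum_{B\ni u,v}z_B\ge w_{uv}\quad(uv\in H),\qquad\sum_uy_u+\sum_Bz_B\frac{|B|-1}2=\mathrm{opt}(H). \tag{7}$$

### 5.1 Bounded Integer Weights

Fix integers $r\ge10$ and $W\ge1$, and suppose that all weights lie in $\{1,\dots,W\}$. In this subsection, "bounded" means bounded by a function of $r$ and $W$.

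The first step reduces the degree. It combines the unfolding of weighted edges (Kao et al., 2001; Bernstein et al., 2021) with the maximal bounded-degree subgraphs used in dynamic matching (Bhattacharya et al., 2015).

**Lemma 3.** *There is a map of bounded expansion that takes $G$ to a subgraph $H$ of bounded degree with $\mathrm{opt}(H)\ge(\frac12-\frac1r)\,\mathrm{opt}(G)$.*

*Proof.* Let $K=4Wr^2$. Give each vertex $u$ the *slots* $(u,1),\dots,(u,2W)$, and give each slot $K$ *seats*. An edge $uv$ of weight $w$ has $2w$ *links*, the $i$th of which joins the slots $(u,i)$ and $(v,2w+1-i)$.

A node of the conflict graph is a link together with one seat at each of its slots. Two nodes conflict if they share the link or a seat. Compute the greedy independent set of the nodes arising from $G$, and call its links *chosen*. Every slot lies in at most $K$ chosen links. By maximality, every link that is not chosen has a *full* slot, one that lies in exactly $K$ chosen links. Let $H$ consist of the edges that have a chosen link. Its degree is at most $2WK$. Each edge contributes at most $2WK^2$ nodes, so the expansion is bounded.

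Take $y$ and $z$ as in (7). Call $B$ *small* if $|B|\le r$ and *large* otherwise, and define

$$y'_u=y_u+\frac12\sum_{\text{large }B\ni u}z_B,\qquad\zeta=\sum_{\text{small }B}z_B\frac{|B|-1}2 .$$

Then $\sum_uy'_u+\zeta\le(1+1/r)\,\mathrm{opt}(H)$. Let $C$ be the set of slots $(u,i)$ with $i\le2y'_u$, so that $|C|\le2\sum_uy'_u$. The numbers $2y'_u$ are integers. Hence, for $uv\in H$, the number of links of $uv$ that avoid $C$ is

$$\max(0,\,2w_{uv}-2y'_u-2y'_v)\le2\sum_{\text{small }B\ni u,v}z_B. \tag{8}$$

At most $r\zeta\le r\,\mathrm{opt}(H)$ edges lie inside small sets with $z_B\ge1$. So at most $2Wr\,\mathrm{opt}(H)$ chosen links avoid $C$. At most $K|C|$ chosen links meet $C$, and each of them has at most one end outside $C$. Let $C'$ be the set of full slots outside $C$. Counting the ends of chosen links outside $C$ gives $K|C'|\le K|C|+4Wr\,\mathrm{opt}(H)$, that is,

$$|C'|\le|C|+\mathrm{opt}(H)/r .$$

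The $2\,\mathrm{opt}(G)$ links of an optimal matching of $G$ have pairwise disjoint slots. Those that come from edges outside $H$ have a full slot, so they meet $C\cup C'$. By (8), all but at most $2\zeta$ of those that come from edges of $H$ meet $C$. Therefore

$$2\,\mathrm{opt}(G)\le|C|+|C'|+2\zeta\le(4+5/r)\,\mathrm{opt}(H),$$

which implies the lemma. ∎

The second step applies short augmentations in parallel, in the manner of Hougardy and Vinkemeier (2006) and Nguyen and Onak (2008).

**Lemma 4.** *On graphs $H$ of bounded degree, there is a map of bounded expansion that returns a matching of weight at least $(1-\frac2r)\,\mathrm{opt}(H)$.*

*Proof.* An *improvement* of a matching $M$ is a pair $(S,S^-)$ such that:

- $S\subseteq H\setminus M$ is a matching with at most $2r$ edges;
- $S^-$ is the set of edges of $M$ that meet $S$;
- $S\cup S^-$ is connected, and the *gain* $w(S)-w(S^-)$ is positive.

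The *footprint* of an improvement is the vertex set of $S\cup S^-$. It has at most $8r$ vertices.

Start from $M=\emptyset$ and run $16r^3W$ phases. In each phase, use a greedy independent set with fresh randomness to choose a maximal family of improvements with disjoint footprints, and apply all of them.

If a pair is an improvement for $(H,M)$ but not for $(H',M')$, then its footprint meets an edge of $H\triangle H'$ or of $M\triangle M'$. Each vertex lies in a bounded number of footprints. Each phase, viewed as a map on $(H,M)$, therefore has bounded expansion, and so does their composition.

Suppose that $w(M)<(1-2/r)\,\mathrm{opt}(H)$ at the start of a phase, and let $M^*$ be optimal. In each path or cycle of $M\triangle M^*$, number the edges of $M^*$ consecutively and delete the lightest residue class modulo $r$. The deleted weight is at most $\mathrm{opt}(H)/r$. The remaining edges form runs $S$ of at most $2r$ consecutive edges. These runs have disjoint footprints, and their gains sum to more than $\mathrm{opt}(H)/r$.

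Each gain is at most $2rW$, so more than $\mathrm{opt}(H)/(2r^2W)$ of the runs are improvements. The chosen family meets all their footprints, and thus has more than $\mathrm{opt}(H)/(16r^3W)$ members. Each member gains at least $1$. This cannot happen in all $16r^3W$ phases, and the weight never decreases. ∎

Together, the two lemmas give a map of expansion $c=c(r,W)$ that always returns a matching of weight at least $(\frac12-\frac2r)\,\mathrm{opt}(G)$. For fixed $r$ and $W$ it runs in polynomial time.

### 5.2 Arbitrary Weights

To remove the bound on the weights, we use random rounding as in Kumabe and Yoshida (2023) and the separated weight groups of Gupta and Peng (2013).

**Theorem 2.** *For every fixed $0<\epsilon\le1/2$ there is a polynomial-time algorithm for maximum weight matching in general graphs that has ratio $1/2-\epsilon$ and is $\beta$-Lipschitz under shared randomness, where $\beta$ depends only on $\epsilon$.*

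*Proof.* Let $r=\lceil5/\epsilon\rceil$ and $W=r^r$. Draw $\lambda$ uniformly from $[0,1]$ and $\mu$ uniformly from $\{0,\dots,r-1\}$. Edges of weight $0$ are ignored. The algorithm has four steps.

1. Round each $w_e$ down to the nearest number $\hat w_e$ of the form $\exp((i+\lambda)/r)$ with $i\in\mathbb Z$.
2. For $i\in\mathbb Z$ let $b_i=r^{\mu+ir}$. Group $i$ consists of the edges with $b_i\le\hat w_e<b_{i+1}/r$. Discard the edges that belong to no group.
3. In each non-empty group $i$, run the algorithm of Section 5.1 with the integer weights $\lfloor r\hat w_e/b_i\rfloor\le W$. Let $M_i$ be the result.
4. Return the edges of each $M_i$ that meet no edge of any $M_j$ with $j>i$.

An edge of $M_j$ meets at most two edges of each $M_i$ with $i<j$. The total rounded weight of all these edges is at most

$$\frac{2b_j}r\bigl(1+r^{-r}+r^{-2r}+\cdots\bigr)\le\frac{3b_j}r. \tag{9}$$

Each of the two roundings keeps a fraction at least $1-1/r$ of every weight. Step 2 discards each edge with probability $1/r$. By (9), step 4 keeps a fraction at least $1-3/r$ of the rounded weight. The ratio is therefore at least

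$$\Bigl(1-\frac1r\Bigr)^3\Bigl(1-\frac3r\Bigr)\Bigl(\frac12-\frac2r\Bigr)\ge\frac12-\frac5r\ge\frac12-\epsilon .$$

For the Lipschitz bound, the triangle inequality lets us assume that $w$ and $w'$ differ on a single edge $e$, with $w_e>w'_e$. If $\hat w_e=\hat w'_e$, the two runs return the same matching. The probability that $\hat w_e\ne\hat w'_e$ is at most

$$\min\{1,\ r\ln(w_e/w'_e)\}\le2r(w_e-w'_e)/w_e .$$

Fix $\lambda$ and $\mu$ for which the rounded weights differ. The inputs of step 3 then differ in at most two weighted edges, and only in groups with $b_i\le w_e$. Hence $\sum_i\mathbb E|M_i\triangle M'_i|\le2c$, and every edge counted in this sum has rounded weight at most $Ww_e$.

An edge returned by only one of the runs either is counted in this sum, or is removed in step 4 of the other run by an edge that is counted. True weights are at most twice the rounded ones. By (9), each counted edge thus accounts for true weight at most $4Ww_e$. Altogether,

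$$\mathbb E\,\|w_M-w'_{M'}\|_1\le(1+16rWc)(w_e-w'_e).\qquad∎$$

Theorems 1 and 2, together with the reduction in Section 2.2, determine both thresholds.

**Corollary 1.** *The supremum of the ratios attainable with a Lipschitz constant independent of the graph is $1/2$. The same holds for unweighted graphs and sensitivity independent of the graph.*

## 6 Conclusion

We showed that $1/2$ is the approximation threshold for matching algorithms whose stability does not depend on the graph, with or without weights. The main step of the lower bound was to pass from point changes to changes in selection probabilities, and then to apply a biased selection whose covariance kernel varies slowly along edges. Lemma 1 uses only bounds on row and column sums, so it may apply to other assignment problems.

Two quantitative questions remain open. Theorem 1 bounds the sensitivity at ratio $1/2+\delta$ from below by an iterated logarithm of $n$, and we have not determined the true rate of growth. We also made no attempt to optimize the dependence on $\epsilon$ in Theorem 2, and we do not know whether the ratio $1/2$ itself is attainable for weighted graphs.

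## A Proof of Lemma 2

*Proof.* (a) Suppose that $t_l=t'_l$ for all $l>j$. Then $X_i\le Y_i$ for all $i\ge j$. If both types win, consider the first time $i>j$ at which either walk leaves $(0,3h)$. At that time $X_i=3h$ or $Y_i=0$. In the first case $Y_i\ge3h$, so the right type loses. In the second case $X_i\le0$, so the left type loses. Both cases are contradictions.

(b) Consider an infinite simple random walk started at $2h$. By the gambler's ruin formulas, it leaves $(0,3h)$ at $3h$ with probability $2/3$, and its expected exit time is $2h^2$. The right walk is its mirror image. This proves the upper bound on the number of winning types.

*Pairing the walks.* Let $m$ be the minimum of the left walk before it exits. For integers $1\le i\le2h$, the strong Markov property gives

$$\Pr[m\le i\mid\text{win}]=\frac32\cdot\frac h{3h-i}\cdot\frac i{3h}=\frac i{2(3h-i)} .$$

Given a win, $m$ therefore has the law of $\lceil q(u)\rceil$, where $u$ is uniform on $(0,1)$ and

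$$q(u)=\frac{6hu}{1+2u}.$$

The same holds for $m'$, defined as $3h$ minus the maximum of the right walk before it exits.

The function $q$ is concave and $q(1/2)=3h/2$, so $q(u)+q(1-u)\le3h$. Also $q'\ge2h/3$ on $[0,1]$. Hence, for $0<u<1-3/h$,

$$\lceil q(u)\rceil+\lceil q(1-3/h-u)\rceil\le3h .$$

For each such $u$, draw a winning left walk conditioned on $m=\lceil q(u)\rceil$ and, independently, a winning right walk conditioned on $m'=\lceil q(1-3/h-u)\rceil$. Integrating against $\frac23\,du$ gives a measure on pairs of winning walks, of total mass $\frac23-\frac2h$. Each of its marginals is dominated by the law of the unconditioned walk. In every pair, the minimum of the left walk is at most the maximum of the right walk.

Let $T=h^3$, and remove the pairs in which either exit time exceeds $T$. By Markov's inequality this removes mass at most $4/h$. Keeping only the first $T$ increments, we obtain a measure $\pi$ on pairs $(\omega,\omega')\in\{-1,1\}^T\times\{-1,1\}^T$. Its mass is at least $\frac23-\frac6h$, and its marginals are at most $2^{-T}$ at every point.

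*Aligning the times.* Let $a(\omega)<T$ be the first time at which the left walk attains its minimum before exit. Let $a'(\omega')<T$ be the corresponding time for the maximum of the right walk. For each $j\in\{T,\dots,k-T\}$, turn $(\omega,\omega')$ into a pair of types as follows. Set $s=j-a(\omega)$, let $(t_{s+1},\dots,t_{s+T})=\omega$, and choose the other coordinates of $t$ uniformly at random. Define $(s',t')$ in the same way from $\omega'$ and $a'(\omega')$. Both types win, and they are $j$-compatible.

Summing the images of $\pi$ over $j$ gives a measure on such pairs of types, of mass at least

$$(k-2T)\Bigl(\frac23-\frac6h\Bigr)\ge k\Bigl(\frac23-\frac8h\Bigr).$$

A left type $(s,t)$ in its support determines $\omega$, and hence $j=s+a(\omega)$. It therefore receives mass at most $2^{-T}2^{-(k-T)}=2^{-k}$, and the same is true of right types. Multiplying by $2^k$ gives a fractional matching of value at least $(\frac23-\frac8h)k2^k$ in the bipartite graph of compatible winning types. That graph has an integral matching at least as large. ∎
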